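# Delay Buys Reward Information in Matching with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the operator of a large matching system must learn about its rewards. The system has $N$ task and resource types, $K$ states, i.i.d. slots with boundedly many arrivals, and at most one match of at most $h$ items per slot. Its reward table is arbitrary and can have on the order of $KN^h$ unknown entries. The operator has buffer $W$ and wants to come within $\epsilon$ of the concave utility of a fully informed operator with buffer $D$.

Fix $h\ge2$, a large enough constant $D$ and a small enough constant $\epsilon$. Once $\overline W=\min(W,N)$ exceeds a constant, the number of reward bits needed and the optimal convergence time are both, in the worst case,
$$\Theta\big((K+\overline W)(N/\overline W)^h\big).$$
Here the arrival and state statistics are known. For the convergence time they need not be known if states are independent of arrivals. Thus pairwise matching with one state obeys the law *information × backlog* $=\Theta(N^2)$ for $W\le N$.

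For one state, single arrivals and linear utility, we also find the dependence on $D$ and $\epsilon$: the convergence time is $\Theta(N^h(D/W)^{h-1}/\epsilon^2)$ for large enough $D$, small enough $\epsilon$ and $D\le W\le c\epsilon^2N$. Finally, we show that the tradeoff can fail under Markov arrivals.

## I. Introduction

Crowdsourcing platforms, ride-sharing services and computing clouds pair waiting tasks with waiting resources. They usually learn what a pairing is worth only by trying it. When there are many types, the number of possible pairings can far exceed the number of matches ever made.

Huang [1] asked what information is worth in such systems. Building on [2], he gave algorithms whose utility loss is governed by the error in the reward estimates, and whose delay and convergence improve with information about the system dynamics. Those results are upper bounds for a fixed system. The reward-learning module of [1] samples every state-action pair, so its running time is at least the size of the reward table.

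In this paper, we ask how much of that table has to be learned at all. The answer depends on how long items may wait. With a larger pool of waiting items, an operator can rebuild the matches of an informed policy out of a short list of matches that it already knows. We show that this is possible for *every* reward table, and we find the optimal exchange rate. In large systems, therefore, reward information also determines delay.

Three things make this difficult. The table has no structure, so one entry says nothing about another. Arrivals and states may be arbitrarily dependent within a slot, and a state cannot be stored for later use. Finally, the utility depends on the whole reward profile, so preserving the total reward is not enough.

Earlier work on learning match rewards either pays for every pair [3] or assumes typed, linear or low-rank preferences [4], [5]. The regret-queue tradeoff of [6] concerns unknown demand and supply curves. Closest in spirit are works in which the compatibility graph is observed or designed. In random compatibility models, sparser graphs call for thicker markets [7], [8]. Tsitsiklis and Xu [9] relate the degree of a flexibility graph to delay, and our sharding construction is a relative of their random modular architecture. A product law of the same shape holds for the memory game [10]. Competing with a restricted benchmark in order to avoid structural assumptions is familiar from smoothed regret [11]. We know of no earlier result that quantifies how buffer space replaces reward information for arbitrary tables.

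Our main contributions are as follows. Throughout,
$$\Lambda\triangleq(K+\overline W)(N/\overline W)^h,\qquad \overline W\triangleq\min(W,N).\tag{1}$$

1. For constant $h$, $D$ and $\epsilon$, and bounded i.i.d. arrivals, a list of $O(\Lambda)$ entries suffices, and it can be chosen before any reward is seen. This gives convergence time $O(\Lambda)$ and a policy that uses $O(\Lambda)$ bits, under the knowledge assumptions in the abstract (Theorem 1). The main tool is an exchange lemma for multisets.
2. For one state, single arrivals, linear utility and $D\le W\le c\epsilon^2N$, we obtain convergence time $O(N^h(D/W)^{h-1}/\epsilon^2)$ with no prior statistics (Theorem 2).
3. For large enough $D$ and small enough $\epsilon$, these bounds are tight, with no logarithmic gaps. The lower bounds hold even when the dynamics are known exactly (Theorem 3).
4. With Markov arrivals, pairwise matching can need $\Omega(N^2)$ slots even with buffer $N^{1-\delta}$ (Theorem 4).

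Section II gives examples and Section III the model. Section IV presents the algorithm, Section V states the results, and Section VI concludes. All proofs are in the appendices.

## II. Motivating Examples

**Crowdsourcing:** A platform has $N$ kinds of jobs and workers, and a random half of the job-worker pairs are good. An informed operator needs only a few waiting workers to find a good one for most jobs. An operator that knows only $d$ good partners per type needs about $N/d$ waiting workers to find one that it *knows* to be good. This suggests that buffer $W$ requires $N^2/W$ known entries.

**Ride Sharing:** The value of a match depends on the rider, the driver and the current traffic state. With $K$ states, there are on the order of $KN^2$ values. For $W\le\min(K,N)$, formula (1) gives order $KN^2/W^2$.

**Cloud Computing:** A job needs a processor and a storage node, so $h=3$. With one state and $W\le N$, formula (1) gives order $N^3/W^2$.

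The reasoning in the first example uses a random table and uniform arrivals. Our upper bounds need neither.

## III. System Model

### A. Tasks and Resources

There are $N$ types, each either a task type or a resource type. Tasks and resources are both called *items*. In slot $t=1,2,\dots$, a multiset $A(t)$ of at most $a$ items arrives.

### B. System State and Resource Allocation

The state in slot $t$ is $\omega(t)\in\{1,\dots,K\}$. The pairs $z(t)=(A(t),\omega(t))$ are i.i.d. with law $\pi$. Any dependence within a slot is allowed.

Each state $\omega$ has a known family $\mathcal B_\omega$ of *matches*. A match is a multiset of at most $h$ types, where $h\ge2$, and it contains exactly one task. After seeing $z(t)$, the operator may execute one match $b\in\mathcal B_{\omega(t)}$. All its items must be present, which is the no-underflow constraint, and they are consumed.

### C. Matching Cost and Reward

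We call $e=(\omega,b)$ an *entry* and write $n(e)$ for its task type. Executing $e$ has a known cost $c_e\in[0,1]$ and gives type $n(e)$ an observed reward in $[0,1]$. The rewards of $e$ are i.i.d., independent of everything else, and have unknown mean $r_e$. The *reward table* is $r=(r_e)$.

### D. Queueing

The system starts empty. At the end of a slot, the operator may release any items, at no cost and with no reward. The number of items it keeps is the *backlog*. A policy has *buffer* $W$ if its backlog never exceeds $W$. All policies are causal and may be randomized.

### E. Utility Optimization

Let $\bar r_n(T)$ be the expected reward per slot of type $n$ over the first $T$ slots, and let $\bar c(T)$ be the expected cost per slot. The performance is
$$f(T)=U(\bar r(T))-\bar c(T).$$
Here $U:\mathbb R^N\to\mathbb R$ is known and concave, with $U(0)=0$ and $|U(x)-U(x')|\le\|x-x'\|_1$. After scaling, this includes the separable utilities of [1].

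Define the *mean outcome* of $e$ by $y_e=(c_e;\,r_e\mathbf 1_{n(e)})\in\mathbb R^{1+N}$, and let $\Phi(y)=U(y_1,\dots,y_N)-y_0$. Then $\|y_e\|_1\le2$, and $f(T)$ is $\Phi$ of the expected outcome per slot.

For an integer $D\ge1$, let $f_D$ be the supremum of $\limsup_Tf(T)$ over policies that have buffer $D$ and know the whole system. We measure information in two ways.

**Definition 1.** The *convergence time* of a policy that does not know $r$ is the least $T_\epsilon$ such that, for every table, $f(T)\ge f_D-\epsilon$ for all $T\ge T_\epsilon$. ◇

**Definition 2.** An *$I$-bit policy* knows $\pi$ but never observes rewards. Before it starts, an encoder that sees $r$ and the policy's random seed sends it one of at most $2^I$ messages. The policy is *$\epsilon$-competitive* if $\liminf_Tf(T)\ge f_D-\epsilon$ for every table. ◇

The encoder stands for any learning module that runs before control begins, with any amount of data.

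### F. Discussion on the Model

This is an event-level version of the model in [1]. We bound the number of items in a slot and in a match, and we allow queued items to be released. Rewards that depend on all of $z(t)$ are covered by including $A(t)$ in $\omega(t)$.

If an informed operator can come within $\epsilon$ of $\sup_{D'}f_{D'}$ with buffer $D$, then reaching $f_D-\epsilon$ is $2\epsilon$-optimal. Some dependence on $D$ is unavoidable. By Theorem 3, when $D$ is proportional to $N$, even an unlimited buffer leaves a convergence time of $\Omega(N^h)$.

## IV. Optimal Matching

Our algorithm first builds a *list* $\mathcal L$ of entries and then executes only those. An entry may be listed several times, and each copy is a separate *arm*. The accuracy parameter $\eta\le1/2$ is the reciprocal of an integer.

### A. With a Given List

Listing takes $T_0$ slots, during which all items are released. The algorithm then works in frames of $F$ slots, in one of two modes.

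- In *direct mode*, a frame serves its own arrivals, subject to buffer $W$. The algorithm uses an estimate of $\pi$.
- *Deferred mode* applies when $\omega(t)$ is independent of $A(t)$. A frame serves the items collected during the preceding $F$ slots, and we require $2aF\le W$. The algorithm uses only an estimate of the law of $\omega(t)$.

The estimate is fixed by the end of listing, and $\delta_z$ denotes its expected $\ell_1$ error. The *input* of a frame pairs the $F$ arrival multisets that it serves with its own $F$ states. In both modes, the input has law $\pi^{\otimes F}$ and is independent of the listing data and of earlier frames.

A *weight* is a vector $w=(-1;w_1,\dots,w_N)$ with all $|w_n|\le1$. Define
$$U^*(w)=\max_{x\in[0,1]^N}\Big\{U(x)-\sum_{n=1}^Nw_nx_n\Big\}.$$
If the reward part of $y$ lies in $[0,1]^N$, then
$$\Phi(y)=\min_w\{\langle w,y\rangle+U^*(w)\},\tag{2}$$
with the minimum attained at a supergradient of $U$.

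**List-based Optimistic Matching (LOM):** Let $w^1$ be a weight that minimizes $U^*$. In frame $i$, do:

1. **Scoring:** Suppose arm $\alpha$ has been executed $s$ times, with average reward $\hat r_{\alpha,s}$. Its score is
$$\theta_\alpha=w^i_{n(\alpha)}\hat r_{\alpha,s}-c_\alpha+\beta(s),\qquad \beta(s)=\min\{1,(\eta s^2)^{-1/3}\}.$$
Here $\hat r_{\alpha,0}=0$ and $\beta(0)=1$.
2. **Matching:** Use the dynamic programming policy that maximizes the expected total score of the frame under the estimated law, executing each arm at most once. Release the frame's remaining items at its end.
3. **Weighting:** Let $Y_i\in\mathbb R^{1+N}$ record the cost and the realized rewards of the frame. Put $\Gamma_{i,n}=(\sum_{j\le i}Y_{j,n}^2)^{1/2}$ and $\|v\|_{(i)}^2=\sum_{n=1}^N\Gamma_{i,n}v_n^2$. Choose a weight
$$w^{i+1}\in\arg\min_w\big\{\langle w,Y_i\rangle+FU^*(w)+\tfrac12\|w-w^i\|_{(i)}^2\big\}.$$

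If $U$ is linear, keep $w^i=\nabla\Phi$ in all frames instead. ◇

These steps use known ideas. Optimism with dual weights follows [12], and the weight update is diagonal AdaGrad [13]. The bonus avoids a logarithm in the spirit of [14]. The weights play the role of the deficit queues in [1].

Step 2 can take exponential time in general. In deferred mode with $K=1$ and $h=2$, it is a minimum-cost flow problem.

LOM does well whenever *some* policy does well using only the list.

**Definition 3.** A *$\gamma$-comparator* is a sequence of causal rules, one for the input of each frame. Each rule starts empty, has buffer $W$, and executes only arms, each at most once. It may use the true system, the listing data and private randomness, but no realized rewards. The sum $Y_i^\circ$ of the mean outcomes of its matches must satisfy
$$\mathbb E\big[\langle w^i,Y_i^\circ\rangle+FU^*(w^i)\big]\ge F(f_D-\gamma).\quad ◇\tag{3}$$

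**Lemma 1.** If a $\gamma$-comparator exists, then for an absolute constant $C_0$ and all $T$, LOM satisfies
$$f(T)\ge f_D-\gamma-2(a+1)\delta_z-C_0\Big(\eta+\frac{T_0+F}{T}+\frac{\mathbb E|\mathcal L|}{\eta T}+a\sqrt{\frac{N+F}{T}}\Big).\quad ◇$$

*Proof:* See Appendix A.

### B. Listing by Replay

Set
$$L=D/\eta,\qquad g=\lfloor\eta\overline W/(2aL)\rfloor,\qquad G=g/\eta,\qquad F=GL,$$
$$\sigma=N(1+1/\eta)^2+1,\qquad M=\lceil(1+\sigma/g)^h/\eta\rceil,\qquad m=M(K+G)/\eta.$$
We assume $\overline W\ge2aL/\eta$, so that $g\ge1$. Note that $2aF\le\overline W$.

**REPLAY:** Observe $m$ *training blocks* of $L$ slots each, so $T_0=mL$. For each training slot $\tau$ and each match $b\in\mathcal B_{\omega(\tau)}$ that can be formed from the arrivals of its block, create an arm with entry $(\omega(\tau),b)$. In deferred mode, estimate the law of $\omega(t)$ by its empirical law over these slots. ◇

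### C. Listing by Sharding

This module is for $K=a=1$ and direct mode. Set $k=\lfloor W/D\rfloor$, $F=W/\eta$ and $T_0=N/\eta^2$.

**SHARD:** Create one *ticket* of each type. For each arrival in the first $N$ slots, create one more ticket of its type. Give each ticket an independent uniform color in $\{1,\dots,k\}$. Create an arm for every set of equally colored tickets whose types form a match. Estimate $\pi$ by its empirical law over the first $T_0$ slots. ◇

## V. Performance Analysis

### A. Preliminaries

The first lemma starts an informed policy in approximate steady state. A *phantom* is an imaginary item used only in the analysis.

**Lemma 2.** For every integer $L'\ge1$, there are a vector $y^*$ with $\Phi(y^*)\ge f_D-\eta$ and a causal rule with the following properties. The rule has buffer $D$, ignores realized rewards, and starts with at most $D$ phantoms. Counting matches that use phantoms, its expected outcome in each of its first $L'$ slots is within $\eta$ of $y^*$ in $\ell_1$. ◇

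*Proof:* See Appendix B.

The second lemma is the main tool. Let $\mathcal V_j$ be the set of multisets of size $j$ over an alphabet with at most $\sigma$ symbols.

**Lemma 3 (Exchange).** Let $V$ be uniform on $\mathcal V_g$. Let $u^0,\dots,u^M\in\mathcal V_h$ be i.i.d. with an arbitrary law, independent of $V$. Choose $J$ uniformly from $\{j:u^j\subseteq V+u^0\}$. Then $V+u^0-u^J$ is uniform on $\mathcal V_g$, and
$$\Pr\{J=0\}\le\frac{(1+\sigma/g)^h}{M+1}.\quad ◇$$

*Proof:* See Appendix C.

Think of $u^0$ as the match that the informed policy wants and of $u^1,\dots,u^M$ as listed matches. We put the items of $u^0$ into a reserve $V$ and take out a listed match. The reserve stays uniform, so the step can be repeated. The proof combines a resampling step, as in conditional importance sampling [15], with a pigeonhole count reminiscent of [16].

### B. Queue and Utility Performance

**Theorem 1.** Let $0<\epsilon\le1/2$. There is a constant $C=(aD/\epsilon)^{O(h)}$, independent of $N$, $K$, $W$ and the system, such that the following holds when $\overline W\ge C$. For a suitable $\eta=\Theta(\epsilon)$, LOM with REPLAY has buffer $W$, keeps no item for more than $W$ slots, and executes at most $C\Lambda$ distinct entries. Moreover:

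(a) In direct mode, $f(T)\ge f_D-\epsilon-2(a+1)\delta_z$ for all $T\ge C\Lambda$.

(b) If $\omega(t)$ is independent of $A(t)$, deferred mode achieves $f(T)\ge f_D-\epsilon$ for all $T\ge C\Lambda$, with no prior knowledge of $\pi$ or $r$.

(c) There is an $\epsilon$-competitive policy that uses at most $C\Lambda$ bits. ◇

*Proof:* See Appendix D.

In particular, with one buffer place per type, $O(K+N)$ entries suffice for every fixed match size $h$.

### C. Convergence Time

The constant in Theorem 1 is large. In the basic case, we can get the right dependence on every parameter except $h$.

**Theorem 2.** Let $K=a=1$, let $U$ be linear, and let $0<\epsilon\le1/2$. There are an absolute constant $c>0$ and a constant $C_h$, depending only on $h$, such that the following holds for $D\le W\le c\epsilon^2N$. LOM with SHARD has buffer $W$, needs no prior knowledge of $\pi$ or $r$, and has convergence time at most
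$$C_h\,\frac{N^h}{\epsilon^2}\Big(\frac DW\Big)^{h-1}.\quad ◇$$

*Proof:* See Appendix E.

### D. Necessity of Reward Information

**Theorem 3.** For every $h\ge2$, there is $c_h>0$ with the following property. Let $K,W\ge1$, $1/c_h\le D\le c_hN$ and $0<\epsilon\le c_h$. There is a system with $a=1$, linear utility, known $\pi$, and states independent of arrivals, in which:

(a) For every policy with buffer $W$ that does not know $r$, and every $T\le c_hD^{h-1}\Lambda/\epsilon^2$, some table has $f(T)<f_D-\epsilon$.

(b) Every $\epsilon$-competitive $I$-bit policy with buffer $W$ has $I\ge c_h\Lambda$. ◇

*Proof:* See Appendix F.

Combining the three theorems gives the tradeoff.

**Corollary 1.** Fix $h$ and $a$, and let $D\ge1/c_h$ and $\epsilon\le c_h$.

(a) Suppose $D$ and $\epsilon$ are constants, $\pi$ is known, and $\overline W$ exceeds a suitable constant. Then the worst-case optimal convergence time and the worst-case optimal number of bits are both $\Theta(\Lambda)$.

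(b) Under the assumptions of Theorem 2, with $D\le c_hN$, the worst-case optimal convergence time is $\Theta(N^h(D/W)^{h-1}/\epsilon^2)$. The constants depend only on $h$, and the order is the same whether or not $\pi$ is known. ◇

In case (b), multiplying the buffer by $k$ divides the order of the convergence time by $k^{h-1}$, while exact knowledge of the dynamics leaves it unchanged.

### E. Necessity of Independence Across Slots

Theorem 1 allows any dependence within a slot. It does not extend to arbitrary dependence across slots.

**Theorem 4.** Fix $\delta>0$. For infinitely many $N$, there is a system with $K=1$, $h=a=2$ and linear utility, whose arrivals are driven by a known finite Markov chain, with the following property. For $\epsilon=1/8$ and every $D$, each policy with buffer $W\le N^{1-\delta}$ has convergence time at least $N^2/40$. ◇

*Proof:* See Appendix G.

The proof uses the dense Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [17]. Graphs of this kind are a known obstacle to sparsifying matchings [18].

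## VI. Conclusion

In matching systems with i.i.d. slots, waiting substitutes for reward information, whatever the reward table. Against an informed operator with a large enough constant buffer, and at small constant accuracy, both the information and the time required are $\Theta(\Lambda)$ in the worst case.

Three questions remain open. The first is the sharp dependence on $D$ and $\epsilon$ outside the setting of Theorem 2. The second is whether an estimate of $\pi$ is needed when states and arrivals are dependent. The third is whether the matching step can be made efficient in general.

## Appendix A – Proof of Lemma 1

Let $q$ be the number of frames completed by time $T$. Then $T-qF\le T_0+2F$. Since $|f(T)|,|f_D|\le2$, the claim is trivial for a large $C_0$ unless $qF\ge T/2$, which we now assume.

**(Planning)** Fix a frame and its scores, which are at most $2$. Let $\delta$ be the $\ell_1$ error of the estimate. A *configuration* $x$ consists of the items held and the arms not yet used. Let $H_t(x)$ be the optimal score-to-go from slot $t$ under the estimated law. Let $H_t(x,z)$ be this value after seeing $z(t)=z$. Then
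$$H_{t+1}(x)\le H_t(x,z)\le H_{t+1}(x)+2(a+1).$$
For the first inequality, idle and release the new items. For the second, imitate the optimal continuation from $(x,z)$ without the new items and without the match in slot $t$. This skips at most $a+1$ matches.

Hence the true mean of $H_t(x,\cdot)$ is within $(a+1)\delta$ of $H_t(x)$. By telescoping, every rule has expected score at most $H_1+(a+1)F\delta$, and LOM has expected score at least $H_1-(a+1)F\delta$. In deferred mode, the same argument applies conditionally on the collected items, with $z$ replaced by $\omega$. So in each frame, the expected score of LOM is at least that of the comparator minus $2(a+1)F\delta_z$.

**(Estimation)** Draw the successive rewards of each arm in advance. Put
$$Z_\alpha=\sup_{s\ge0}\big(|\hat r_{\alpha,s}-r_\alpha|-\beta(s)\big)_+.$$
Terms with $\beta(s)=1$ vanish. If a term with $2^j\le s<2^{j+1}$ exceeds $x>0$, then a centered partial sum exceeds $2^jx+(2^j/\eta)^{1/3}$ in absolute value. By Hoeffding's maximal inequality, this has probability at most $2\exp(-2^jx^2-v_j^{-1/3})$, where $v_j=\eta^22^j$. Integrating over $x$ gives
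$$\mathbb EZ_\alpha\le\sqrt\pi\,\eta\sum_{j\ge0}v_j^{-1/2}e^{-v_j^{-1/3}}=O(\eta).$$
We have $\theta_\alpha\ge\langle w^i,y_\alpha\rangle-Z_\alpha$. Given the list, the comparator's choices are independent of the rewards. Its expected score in frame $i$ is therefore at least $\mathbb E\langle w^i,Y_i^\circ\rangle-O(\eta F)$.

In the other direction, $\theta_\alpha\le\langle w^i,y_\alpha\rangle+2\eta+E_{\alpha,s}$, where
$$E_{\alpha,s}=(|\hat r_{\alpha,s}-r_\alpha|-\eta)_++(\beta(s)-\eta)_+.$$
Hoeffding's inequality gives
$$\sum_{s\ge0}\mathbb EE_{\alpha,s}\le2+\int_\eta^\infty\sum_{s\ge1}2e^{-2sx^2}\,dx+\eta^{-1/3}\sum_{1\le s\le\eta^{-2}}s^{-2/3}\le\frac6\eta.$$
LOM uses each pair $(\alpha,s)$ at most once, and each realized reward has the correct mean given the decision to execute. Combining these facts with (3),
$$\sum_{i\le q}\mathbb E\big[\langle w^i,Y_i\rangle+FU^*(w^i)\big]\ge qF\big(f_D-\gamma-2(a+1)\delta_z-O(\eta)\big)-\frac{6\,\mathbb E|\mathcal L|}{\eta}.\tag{4}$$

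**(Weights)** Fix a weight $u$. Optimality of $w^{i+1}$ gives
$$\langle w^{i+1}-u,Y_i\rangle+F\big(U^*(w^{i+1})-U^*(u)\big)\le\tfrac12\|u-w^i\|_{(i)}^2-\tfrac12\|u-w^{i+1}\|_{(i)}^2-\tfrac12\|w^{i+1}-w^i\|_{(i)}^2.$$
Also, with the convention $0/0=0$,
$$\langle w^i-w^{i+1},Y_i\rangle\le\tfrac12\|w^{i+1}-w^i\|_{(i)}^2+\tfrac12\sum_nY_{i,n}^2/\Gamma_{i,n}.$$
Add these inequalities and sum over $i$. We have $|u_n-w_n^i|\le2$, $\sum_iY_{i,n}^2/\Gamma_{i,n}\le2\Gamma_{q,n}$ and $U^*(w^1)\le U^*(w^{q+1})$. Choose $u$ to attain (2) at $\bar Y=\sum_iY_i/(qF)$. Then, on every sample path,
$$\sum_{i\le q}\big[\langle w^i,Y_i\rangle+FU^*(w^i)\big]\le qF\,\Phi(\bar Y)+3\sum_{n=1}^N\Gamma_{q,n}.\tag{5}$$
For linear $U$ and $w^i=\nabla\Phi$, inequality (5) is immediate.

Let $\lambda_n$ be the arrival rate of type $n$, so $\sum_n\lambda_n\le a$. The reward $Y_{i,n}$ is at most the number of type-$n$ items in the input. Hence $\mathbb EY_{i,n}^2\le F^2\lambda_n^2+aF\lambda_n$, and
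$$\mathbb E\sum_n\Gamma_{q,n}\le a\sqrt{qF}\,(\sqrt F+\sqrt N).$$
Finally, concavity and the Lipschitz bound give $f(T)\ge\mathbb E\Phi(\bar Y)-4(T-qF)/T$. Together with (4) and (5), this proves the lemma. ∎

## Appendix B – Proof of Lemma 2

Choose an informed policy with buffer $D$ and a horizon $H\ge4L'/\eta$ such that $f(H)\ge f_D-\eta$. Replace the rewards it observes by independently simulated ones. This does not change its expected outcomes. Let $y^*$ be its expected outcome per slot over the first $H$ slots.

Run the policy on imaginary data for a number of slots chosen uniformly from $\{0,\dots,H-1\}$. Declare the items it then holds to be phantoms, and continue on the real input. Its expected outcome in real slot $\ell$ is the average of the original expected outcomes in slots $\ell,\dots,\ell+H-1$. This is within $4\ell/H\le\eta$ of $y^*$. ∎

## Appendix C – Proof of Lemma 3

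Relabel $u^0,\dots,u^M$ by a uniformly random permutation to obtain $v^0,\dots,v^M$. Let $I$ be the new index of $u^0$, and let $I'$ be that of $u^J$. Since the $u^j$ are i.i.d., the pair $(V,I)$ is uniform on $\mathcal V_g\times\{0,\dots,M\}$ conditionally on the $v^j$.

Fix the $v^j$ and consider the map $(V,i)\mapsto V+v^i$ into $\mathcal V_{g+h}$. The fiber through $(V,I)$ consists of the pairs $(V+v^I-v^j,\,j)$ with $v^j\subseteq V+v^I$. The exchange therefore replaces $(V,I)$ by a uniform point of its own fiber. This preserves the uniform law, which proves the first claim.

We have $J=0$ exactly when $I'=I$. The probability of this is the mean reciprocal size of the fiber. It therefore equals the number of nonempty fibers divided by $(M+1)|\mathcal V_g|$. There are at most $|\mathcal V_{g+h}|$ nonempty fibers. For $j\ge g$,
$$\frac{|\mathcal V_{j+1}|}{|\mathcal V_j|}\le\frac{\sigma+j}{j+1}\le1+\frac\sigma g.$$
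Multiplying $h$ such ratios proves the second claim. ∎

## Appendix D – Proof of Theorem 1

We construct an $18\eta$-comparator for a fixed frame $i$.

**(Block rule)** Run the rule of Lemma 2 for $L$ slots. Skip every match that contains a phantom, and release its real items. At most $D=\eta L$ matches are skipped. Hence the expected outcome per slot, $y^{\mathrm{blk}}$, is within $3\eta$ of $y^*$, and
$$\Phi(y^{\mathrm{blk}})\ge f_D-4\eta.\tag{6}$$

Extend the $m$ training blocks to an infinite i.i.d. sequence by adding imaginary blocks. Simulate an independent copy of the block rule on each of them, and on each of the $G$ blocks in the frame's input. Let $B_i$ be the sum of the mean outcomes of the simulated matches in the frame. Then $\mathbb EB_i=Fy^{\mathrm{blk}}$, and $B_i$ is independent of $w^i$.

**(Words)** The alphabet consists of a blank, the resource types, and the triples $(n,j,j')$, where $n$ is a task type and $j,j'\in\{0,\dots,1/\eta\}$. It has at most $\sigma$ symbols.

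The *word* of an entry $e$ is its multiset of items, with the task replaced by $(n(e),\lfloor r_e/\eta\rfloor,\lfloor c_e/\eta\rfloor)$ and with blanks added to reach size $h$. An idle slot has the all-blank word.

Give the symbol $(n,j,j')$ the value $(\eta j';\,\eta j\mathbf 1_n)$, and give every other symbol the value $0$. Extend values additively to multisets. Each symbol has value of norm at most $2$, and the value of the word of $e$ is within $2\eta$ of $y_e$.

**(Comparator)** For each position $\ell\in\{1,\dots,L\}$ within a block, keep a separate reserve. It starts as an independent uniform element of $\mathcal V_g$, made of phantoms.

Consider position $\ell$ in a block of the frame. Suppose its state is $\omega$, and this is the $j$-th block of the frame with state $\omega$ at that position. Form a *pool* as follows. The word $u^0$ is that of the current simulated action. Among the training blocks with state $\omega$ at position $\ell$, take numbers $(j-1)M+1,\dots,jM$, and let $u^1,\dots,u^M$ be their words at that position.

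Put the symbols of $u^0$ into reserve $\ell$, together with the real items they represent. Then withdraw $u^J$ as in Lemma 3. Call this step *spoiled* if

1. $J=0$; or
2. the pool uses a training block beyond the first $m$; or
3. the withdrawal includes one of the reserve's initial phantoms.

In a spoiled step, release the real items withdrawn. Otherwise execute the training match behind $u^J$, or idle if that word is all blank.

In an unspoiled step, the items are present, the state is the right one, and the match is an arm. Pools are disjoint, so no arm is used twice in the frame. The rule is causal and holds at most $aF\le W$ real items.

**(Spoiled steps)** Fix $\ell$, and condition on the states at position $\ell$ in all blocks. The words at that position are then independent, and the law of each depends only on its state. So each pool is i.i.d. and independent of the earlier pools, hence also of the current reserve. By Lemma 3 and induction, the reserve stays uniform. Event 1 therefore has probability at most $\eta$ in each step.

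Let $p_\omega>0$ be the probability of state $\omega$. The index of the $jM$-th training block with that state at position $\ell$ has mean $jM/p_\omega$. Given that the current state is $\omega$, we have $\mathbb Ej\le1+Gp_\omega$. By Markov's inequality, event 2 has probability at most
$$\sum_{\omega:\,p_\omega>0}p_\omega\frac{(1+Gp_\omega)M}{p_\omega m}\le\frac{M(K+G)}m=\eta.$$

Event 3 occurs in at most $g=\eta G$ steps. Thus each position has at most $3\eta G$ spoiled steps in expectation.

**(Reward profile)** At each position, the total value withdrawn minus the total value deposited equals the initial value of the reserve minus its final value. This difference has norm at most $4g=4\eta G$. Rounding the deposited and withdrawn outcomes contributes at most $4\eta G$. Spoiled steps contribute at most $6\eta G$ in expectation. Summing over the $L$ positions,
$$\mathbb E\|Y_i^\circ-B_i\|_1\le14\eta F.$$
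Since $\|w^i\|_\infty\le1$ and $B_i$ is independent of $w^i$, (2) and (6) give
$$\mathbb E\big[\langle w^i,Y_i^\circ\rangle+FU^*(w^i)\big]\ge F\Phi(y^{\mathrm{blk}})-14\eta F\ge F(f_D-18\eta).$$

**(Parameters)** We have $g\ge\eta\overline W/(4aL)$ and $\sigma\le5N/\eta^2$. Hence
$$1+\frac\sigma g\le\frac{21aD}{\eta^4}\cdot\frac N{\overline W}.$$
Also $G\le\overline W$ and $|\mathcal L|\le mL(aL+1)^h$. So both $T_0$ and $|\mathcal L|$ are at most $(aD/\eta)^{O(h)}\Lambda$. Moreover, $F\le N\le\Lambda$.

Take $\eta$ to be a sufficiently small multiple of $\epsilon$. Lemma 1 then gives (a). The bounds on backlog and waiting time follow from $2aF\le W$.

In deferred mode, the empirical law of $\omega(t)$ has expected $\ell_1$ error at most $\sqrt{K/T_0}$. This is at most $\eta$, because $T_0\ge MK/\eta\ge K/\eta^2$. This gives (b).

For (c), generate the training blocks from $\pi$ using the random seed. The encoder sends $\lfloor r_e/\eta\rfloor$ for every arm. Run LOM in direct mode with the true $\pi$, treating each rounded mean as the observed reward. This is LOM on the system whose rewards are deterministic and rounded. Rounding changes each of $f(T)$ and $f_D$ by at most $\eta$. So (c) follows from (a) applied with $\epsilon/2$. ∎

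## Appendix E – Proof of Theorem 2

Take $\eta$ to be a sufficiently small multiple of $\epsilon$, and choose $c$ so that $W\le\eta^2N$. We construct a $4\eta$-comparator.

In a frame, each arrival draws a uniformly random ticket of its type. Call the arrival a *repeat* if that ticket has already been drawn in the frame. A slot whose arrival is not a repeat receives the color of its ticket. Every other slot receives a fresh uniform color. Given the input and the tickets drawn, the slot colors are i.i.d. uniform. In particular, they are independent of the input.

For each color, run an independent copy of the rule of Lemma 2, with $L'=F$, on the slots of that color. Together the copies hold at most $kD\le W$ items. Since $\Phi$ is linear, each slot contributes at least $f_D-2\eta$ in expectation.

Now skip all matches that contain a phantom or a repeat. Each remaining match consists of distinct tickets of one color, so it is an arm. No arm is used twice. Each skipped match loses at most $1$, and there are at most $W=\eta F$ phantoms.

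Type $n$ has $1+X_n$ tickets, where $X_n$ is binomial with parameters $N$ and $\lambda_n$. For $\lambda_n>0$, we have $\mathbb E[1/(1+X_n)]\le1/(N\lambda_n)$. The expected number of repeats is therefore at most
$$\binom F2\sum_n\mathbb E\frac{\lambda_n^2}{1+X_n}\le\frac{F^2}{2N}\le\eta F.$$
This proves (3) with $\gamma=4\eta$.

There are at most $2N$ tickets, and $W/(2D)\le k\le N$. Hence
$$\mathbb E|\mathcal L|\le\sum_{j=1}^h\frac{(2N)^j}{k^{j-1}}\le h(2N)^h\Big(\frac{2D}W\Big)^{h-1}.$$
Also $\delta_z\le\sqrt{(N+1)/T_0}\le2\eta$ and $F\le N$. Since $ND/W\ge\eta^{-2}$, we have $T_0\le N^h(D/W)^{h-1}$. For $T\ge C_hN^h(D/W)^{h-1}/\epsilon^2$ with a large enough $C_h$, every error term in Lemma 1 is $O(\eta)$. ∎

## Appendix F – Proof of Theorem 3

**(The system)** Form $h$ classes of $\lfloor N/h\rfloor$ types each. The first class consists of tasks. Let $N'\ge N/2$ be the total number of these types. In each slot, one uniformly random type among them arrives, and the state is independent and uniform.

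A match takes one item from each class and costs $1/2$. Each entry is independently *good* with probability $p=D^{1-h}$. Rewards are Bernoulli, with mean $1/2+\Delta$ for good entries and $1/2$ for the others. We choose $\Delta\le1/4$ below. With $U(x)=\sum_nx_n$, the value $f(T)$ is $\Delta$ times the expected number of good executions per slot. Expectations below also average over the table.

**(The benchmark)** Divide time into periods of $d=\lfloor D/2\rfloor$ slots. Serve the items of each period during the next period, and then release them. This uses buffer at most $D$.

Split a period into $\lfloor d/h\rfloor$ groups of $h$ slots. Call a group *usable* if, for every $j$, its $j$-th item lies in class $j$ and differs in type from the $j$-th items of all earlier groups. Since $d\le N'/2$, each group is usable with probability at least $(2h)^{-h}$. So the number $B$ of usable groups satisfies $\mathbb EB\ge c_1D$, where $c_1=(2h)^{-h}/(4h)$.

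Keep only the items in usable groups. In each of the first $\lceil B/2\rceil$ slots of the next period, take a new task and execute a good match for it if there is one. At least $(B/2)^{h-1}$ distinct entries are available, and none has been inspected earlier in this period. The probability of success is therefore at least
$$1-e^{-(B/(2D))^{h-1}}\ge\tfrac12\big(B/(2D)\big)^{h-1}.$$
The expected number of good matches per period is thus at least $(D/2)\,\mathbb E(B/(2D))^h$. By Jensen's inequality, $\mathbb Ef_D\ge c_0\Delta$, where $c_0=(c_1/2)^h$.

Set $\Delta=2\epsilon/c_0$ and $\rho=c_0/50$. For small $c_h$, we have $\Delta\le1/4$ and $p\le\rho\le1/10$. Then $\mathbb Ef_D\ge2\epsilon$. It suffices to show that the policy makes at most $22\rho T$ good executions in expectation, since this gives $\mathbb Ef(T)\le0.88\,\epsilon$.

**(Finding good entries)** Let $X_e$ be the number of executions of $e$ by time $T$, and put $x=\lfloor\rho/(p\Delta^2)\rfloor\ge1$. Write $\mathbb E_+$ and $\mathbb E_-$ for expectations given that $e$ is good and not good, respectively. Put $\mu_\pm=\mathbb E_\pm\min(X_e,x)$.

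Let $P_\pm$ be the two laws of the history stopped at the $x$-th execution of $e$ or at time $T$, whichever comes first. The chain rule for relative entropy, as in [19], gives
$$\mathrm{KL}(P_-\|P_+)\le-\tfrac12\ln(1-4\Delta^2)\,\mu_-\le3\Delta^2\mu_-.$$
The squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ is at most this relative entropy. By Cauchy–Schwarz and $\min(X_e,x)^2\le x\min(X_e,x)$,
$$(\mu_+-\mu_-)^2\le3\Delta^2\mu_-\cdot2x(\mu_++\mu_-).$$
The left side is at least $(\mu_+-3\mu_-)(\mu_++\mu_-)$. Hence $\mu_+\le(3+6x\Delta^2)\mu_-$. Since $(1-p)\sum_e\mathbb E_-X_e\le T$,
$$\sum_ep\,\mathbb E_+\min(X_e,x)\le\frac{3p+6\rho}{1-p}\,T\le10\rho T.\tag{7}$$

It remains to limit how often a good entry can be reused. Put $S=\lceil W/\rho\rceil\le2W/\rho$.

**(Case 1: $S\le\rho N'/2$)** Here $\overline W=W$. Call an execution in slot $t$ *prompt* if all its items arrived in $(t-S,t]$. Any other execution uses an item that was in the backlog for at least $S$ slots. So at most $WT/S\le\rho T$ executions are not prompt.

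Fix an entry $e$ and a stopping time $\tau$. Consider the prompt executions of $e$, up to time $T$, whose items all arrive after $\tau$. We bound their expected number, given the history up to $\tau$, in two ways.

First, each needs the right state and the right $h$ recent arrivals. This gives the bound $T(S/N')^h/K$. Second, distinct executions use distinct $h$-tuples of arrival slots, and at most $hTS^{h-1}$ such tuples fit in a window of length $S$. This gives the bound $hTS^{h-1}/N'^h$. The expected number is thus at most $T\nu$, where
$$\nu=\frac{2h(S/N')^h}{K+S}\le\frac{2h(4/\rho)^h}{\Lambda}.\tag{8}$$

Call a task *isolated* if no item of its type arrived in the preceding $2S$ slots. The expected number of other tasks is at most $2ST/N'\le\rho T$. Call an execution *regular* if it is prompt and its task is isolated.

Suppose $e$ is executed regularly at times $\tau<\tau'$, with tasks that arrived at times $s$ and $s'$. Isolation gives $|s'-s|>2S$. Promptness gives $s'>\tau-S\ge s-S$. Hence $s'>s+2S>\tau+S$, so $\tau'-S>\tau$. All items of the second execution therefore arrived after $\tau$.

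Let $R_e$ be the number of regular executions of $e$. Apply (8) at the time of the $x$-th one. If $T\nu\le x$, then
$$\mathbb E_+R_e\le\mathbb E_+\min(R_e,x)+T\nu\,{\Pr}_+\{R_e\ge x\}\le2\,\mathbb E_+\min(X_e,x).$$
By (7), the expected number of good executions is at most $20\rho T+2\rho T$.

**(Case 2: $S>\rho N'/2$)** Here $W>\rho^2N/8$. Put $\nu=1/\max(K,N')$, so that $\nu\le3(8/\rho^2)^h/\Lambda$.

Group the entries by state if $K\ge N'$, and by task type otherwise. There are at most $1/\nu$ groups. The number of executions in a group is at most the number of occurrences of its state or type, which is binomial with parameters $T$ and $\nu$. Using $(j-x)_+\le j(j-1)/x$ for integers $j\ge0$, we obtain
$$\mathbb E\sum_e(X_e-x)_+\le T^2\nu/x.$$
If $T\nu\le\rho x$, then by (7) the expected number of good executions is at most $11\rho T$.

In both cases, $\nu=O(1/\Lambda)$ and $x=\Omega(D^{h-1}/\epsilon^2)$, with constants depending only on $h$. So $T\nu\le\rho x$ whenever $T\le c_hD^{h-1}\Lambda/\epsilon^2$ and $c_h$ is small. This proves (a).

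**(Bits)** Count only the prompt executions in Case 1, and all executions in Case 2. Fix $T$ and the random seed. For each message $j$, let $T\nu\,v_e(j)$ be the expected number of counted executions of $e$. These numbers do not depend on the table. They satisfy $0\le v_e(j)\le1$ and $\sum_ev_e(j)\le1/\nu$.

Let $\xi_e$ indicate that $e$ is good. Since $\exp(v)-1\le2v$ on $[0,1]$,
$$\mathbb E\max_j\sum_ev_e(j)\xi_e\le\ln\sum_j\mathbb E\exp\Big(\sum_ev_e(j)\xi_e\Big)\le I\ln2+\frac{2p}\nu.$$
Whatever the encoder does, the expected number of good executions per slot is at most $\rho+\nu I+2p$. If $I\le\rho/\nu$, this is at most $4\rho$ for every $T$. By Fatou's lemma, some table then has $\liminf_Tf(T)<f_D-\epsilon$. This proves (b). ∎

## Appendix G – Proof of Theorem 4

We use the following result of [17]. For infinitely many $n$, there is a graph on $n$ vertices with $(1-o(1))\binom n2$ edges whose edge set is partitioned into induced matchings of a common size $n^{1-o(1)}$.

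Take its bipartite double cover, with one side as tasks and the other as resources. It has $N=2n$ types and $E=(1-o(1))N^2/4$ edges. These edges are partitioned into induced matchings of a common size $s=N^{1-o(1)}$. The allowed matches are the edges, each with cost $1/2$. Each edge has a deterministic reward of $0$ or $1$, chosen by an independent fair coin. Let $U(x)=\sum_jx_j$.

Arrivals come in bursts of $s$ slots. Each burst chooses one of the induced matchings, independently and uniformly. It then presents the two endpoints of one of its edges in each slot, in a fixed order. The current matching and the position within it form a finite Markov chain. An informed operator executes the arriving edge exactly when its reward is $1$, so $\mathbb Ef_D\ge1/4$.

For a policy that does not know the table, the first execution of an edge has expected net gain $0$. A later execution gains at most $1/2$. We count the later executions in a burst that ends by time $T$.

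At most $W$ executions use an item from before the burst. Because the matching is induced, every other execution is of an edge in the current matching, and each such edge is executed in this way at most once. At most $W$ of these edges were first tried earlier in the same burst. At most $T$ edges were tried before the burst, and each lies in the current matching with probability $s/E$.

The expected gain in the burst is therefore at most $(2W+Ts/E)/2$. When $s$ divides $T$, this gives
$$\mathbb Ef(T)\le\frac Ws+\frac T{2E}.$$
Let $T$ be the largest multiple of $s$ that does not exceed $E/8$. For large $N$, we have $T\ge N^2/40$ and $\mathbb Ef(T)\le1/16+o(1)<1/8$. Hence some table has $f(T)<f_D-1/8$. ∎
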